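# Signed Power-Sum Kernel Functions for Large-Update Interior-Point Methods: Optimal Default-Step Complexity and a Müntz Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a primal–dual interior-point method for linear optimization can gain from a kernel function whose barrier term is a sum of $\ell$ powers. The setting is the standard large-update method, with a fixed update parameter, a threshold proportional to the dimension $n$, a central starting point and the default step size. The kernel may depend on $n$. With nonnegative coefficients, the optimal iteration count is $\Theta(\sqrt n\log n\log(n/\epsilon))$, whatever $\ell$ is. With real coefficients it is $\Theta(\sqrt n\,(1+\ell^{-1}\log n)\log(n/\epsilon))$. The lower bounds hold on every instance. A prescribed sequence of exponents $q_j\uparrow\infty$ permits the bound $\mathcal O(\sqrt n\log(n/\epsilon))$ if and only if $\sum 1/q_j=\infty$. For fixed $\ell$ and $\epsilon$ we also find the optimal leading constant, up to a factor $\sqrt{1-\theta}$, where $\theta$ is the update parameter. It is inversely proportional to the largest zero of the Laguerre polynomial of degree $\lceil \ell/2\rceil$.

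**Keywords.** Interior-point methods, Large-update methods, Kernel function, Lower bounds, Müntz polynomials.

**MSC.** 90C05; 90C51; 41A17.

## 1 Introduction

Since Karmarkar's work [8], the analysis of path-following interior-point methods (IPMs) for linear optimization (LO) has favored small updates of the barrier parameter. With the logarithmic barrier, small updates give $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations and large updates give $\mathcal O(n\log(n/\epsilon))$ [11]. Peng, Roos and Terlaky [10] lowered the second bound to $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ by using a single power, with exponent of order $\log n$, as the barrier term. Bai, El Ghami and Roos [2] extended the analysis to a general class of kernel functions, each of which comes with a default step size.

Many later kernels reach the same bound, among them the multi-parameter kernel of Bouafia and Yassine [4] and the hyperbolic-logarithmic kernel of Guerdouh et al. [6]. Ai and Zhang [1] removed the factor $\log n$ with a different wide-neighborhood algorithm. Touil and Fathi-Hafshejani [14] report a kernel that bridges the large-update and small-update bounds; we do not use that result. Todd and Ye [13] proved lower bounds for long-step methods on specially constructed instances.

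Our starting point is the kernel of Guemmaz [5],
$$\varphi_\ell(x)=\frac{\ell(x^2-1)}2-\sum_{j=1}^{\ell}\frac{x^{1-u^j}-1}{1-u^j},\qquad u>1,$$
which makes the number of powers and their spacing into design parameters. The bound obtained in [5] is that of the single exponent $u^\ell$. This raises a question that seems not to have been asked: *what is an additional power worth, and which sets of exponents can profit from it?*

To answer it we consider all **power-sum kernels**
$$\varphi(x)=\frac{x^2-1}{2}-\int_1^x g(y)\,dy,\qquad g(x)=\sum_{q\in Q}w_qx^{-q},\qquad \sum_{q\in Q}w_q=1,\tag{1}$$
where $Q\subset(0,\infty)$ is finite and the $w_q$ are real. The kernel $\varphi_\ell/\ell$ has $Q=\{u,\dots,u^\ell\}$ and $w_q=1/\ell$. We run the generic large-update method with the default step and optimize over eligible kernels (1), which may depend on $n$. The results are as follows.

- **Number of terms** (Theorem 1). The optimal iteration count with $\ell$ terms is
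$$\Theta\Big(\sqrt n\Big(1+\frac{\log n}{\ell}\Big)\log\frac n\epsilon\Big).$$
With nonnegative coefficients, no number of terms improves on the order given by one term.
- **Choice of exponents** (Theorem 2 and Corollary 1). A sequence $q_j\uparrow\infty$ can remove the factor $\log n$ exactly when $\sum1/q_j=\infty$. The exponents $u^j$ with fixed $u$ leave this factor intact, even with signed coefficients.
- **Leading constant** (Theorem 3). For fixed $\ell$ and $\epsilon$, the asymptotic gain over one term is the largest zero of a Laguerre polynomial, up to a factor $\sqrt{1-\theta}$. Up to this factor, a second term gains nothing and a third gains $2+\sqrt2$.

The lower bounds concern the number of steps actually taken, on every instance. They make no assertion about line searches.

Section 2 recalls the algorithm. Section 3 constructs the kernels, and Section 4 limits the step size available to any kernel (1). Section 5 derives the iteration bounds, Section 6 compares families of exponents, and Section 7 concludes.

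Products of vectors are componentwise, $\mathbf e$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm and $y_+=\max\{y,0\}$. We write $L=\log n$, and $\mathcal E_Q$ for the real span of the functions $e^{-qy}$, $q\in Q$. The largest zero of the Laguerre polynomial $\mathcal L_k$ is $\xi_k$, so that $\xi_1=1$, $\xi_2=2+\sqrt2$ and $\xi_3\approx6.29$. Finally,
$$P_Q(\Lambda)=\sum_{q\in Q}\frac{q}{q^2+\Lambda^2},\qquad \Sigma_Q(\Lambda)=\sum_{q\in Q,\ q\ge\Lambda}\frac1q .$$

## 2 Preliminaries

Let $M$ have full row rank and $n$ columns. We consider the pair
$$\min\{\langle c,t\rangle: Mt=b,\ t\ge0\},\qquad \max\{\langle b,r\rangle: M^Tr+s=c,\ s\ge0\}.$$
An *instance* is such a pair together with a strictly feasible point satisfying $t^0s^0=\mathbf e$. The self-dual embedding provides such a point [11].

For $\mu>0$ put $v=\sqrt{ts/\mu}$, $\Phi(v)=\sum_i\varphi(v_i)$ and $\sigma=\frac12\|\nabla\Phi(v)\|$. The search direction solves
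$$M\Delta t=0,\qquad M^T\Delta r+\Delta s=0,\qquad s\Delta t+t\Delta s=-\mu v\nabla\Phi(v).\tag{2}$$

**Algorithm 1** (generic large-update method)

1. Start from $(t^0,r^0,s^0)$ with $\mu=1$.
2. While $n\mu\ge\epsilon$:
   - replace $\mu$ by $(1-\theta)\mu$;
   - while $\Phi(v)>\tau$, solve (2) and add $\alpha(\Delta t,\Delta r,\Delta s)$ to the iterate.

We write $K$ for the total number of inner steps.

**Standing assumptions.** The numbers $\theta\in(0,1)$ and $a>0$ are fixed, $\tau=an$, $0<\epsilon\le1$, and $n$ is sufficiently large. Unless stated otherwise, implied constants and the threshold for $n$ depend only on $a$ and $\theta$.

The vectors $d_t=v\Delta t/t$ and $d_s=v\Delta s/s$ are orthogonal, and their sum is $-\nabla\Phi(v)$. Hence a step of size $\alpha$ gives
$$v_{\rm new}^2=v^2-\alpha v\nabla\Phi(v)+\alpha^2d_td_s,\qquad \langle \mathbf e,d_td_s\rangle=0,\qquad \|d_td_s\|_1\le2\sigma^2.\tag{3}$$

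## 3 Properties of Power-Sum Kernels

### 3.1 Eligibility

We call a kernel (1) **eligible** if $\varphi'''<0$ and $x\varphi''+\varphi'>0$ on $(0,\infty)$. Equivalently,
$$g''>0,\qquad (xg)'<2x.\tag{4}$$
Since $g$ vanishes at infinity, (4) implies $g>0$ and $g'<0$. Thus $\varphi''>1$ and $x\varphi''-\varphi'>0$, so this is the notion of [5, Lemma 1] after normalization. As $xg-x^2$ decreases,
$$xg(x)\ge\tfrac14\qquad(0<x\le\tfrac12).\tag{5}$$
In particular $\varphi(0^+)=\infty$. From $\varphi''>1$ we get the usual bounds
$$\tfrac12(x-1)^2\le\varphi(x)\le\tfrac12\varphi'(x)^2.\tag{6}$$

Eligibility in the sense of [2] also requires $2(\varphi'')^2>\varphi'\varphi'''$ on $(0,1)$. If this holds too, we call $\varphi$ **strongly eligible**.

The next lemma turns an exponential sum into a kernel.

**Lemma 1.** Let $\Gamma\ge1$ and $G\in\mathcal E_Q$. Suppose that $G(0)\ge1$, $G(12)\le n^{-1/2}$, and that on $\mathbb R$
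$$G>0,\qquad G'<0,\qquad G''\ge0,\qquad |G'|\le\Gamma(1+G^2).$$
Define $S\in(0,12]$ by $G(S)=n^{-1/2}$. Then $g(x)=\sqrt n\,G(S+\log x)/x$ defines an eligible kernel with exponents in $Q+1$, and for an absolute constant $C$,
$$\varphi''(x)\le C\,\Gamma\big(\sqrt n+g(x)^2/\sqrt n\big)\qquad(x>0).\tag{7}$$
If $1/G$ is convex, the kernel is strongly eligible.

*Proof.* We have $g(1)=1$, the function $xg$ decreases, and $g''=\sqrt n\,x^{-3}(G''-3G'+2G)>0$. Moreover,
$$|g'|=\sqrt n\,x^{-2}(G+|G'|)\le2\Gamma\sqrt n\,x^{-2}(1+G^2).$$
Where $G\ge1$, this is at most $4\Gamma g^2/\sqrt n$. Where $G<1$, we have $x>e^{-12}$, so it is at most $4e^{24}\Gamma\sqrt n$. This proves (7).

If $1/G$ is convex, then so is $1/g$, because $1/G$ is also increasing. Hence $2(g')^2\ge gg''$, and therefore $2(1-g')^2>(g-x)g''$. □

### 3.2 Building blocks

Let $\lambda_1>\dots>\lambda_d>0$, and let $X_1,\dots,X_d$ be independent exponential random variables with these rates. Put
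$$Y_j=X_1+\dots+X_j,\qquad m_j=\mathbb EY_j=\sum_{i\le j}1/\lambda_i.$$
For $y\ge0$, the function $H_j(y)=\mathbb E(Y_j-y)_+$ is a linear combination of $e^{-\lambda_1y},\dots,e^{-\lambda_jy}$. We extend it to $\mathbb R$ by the same combination.

**Lemma 2.** If $j$ is odd, then $H_j>0$, $H_j'<0$ and $H_j''\ge0$ on $\mathbb R$. For $y\le0$,
$$|H_j'|\le9\lambda_1H_j,\qquad H_j''\le81\lambda_1^2H_j.$$

*Proof.* The signs are clear for $y\ge0$. There $H_j(y)=m_j-y+\mathbb E(y-Y_j)_+$. The last term is the convolution on $[0,\infty)$ of the $j$ exponential densities and two copies of the constant $1$. Writing it as an integral over a simplex gives
$$H_j(y)=m_j-y+\lambda_1\cdots\lambda_j\frac{y^{j+1}}{(j+1)!}\,\mathbb Ee^{-yZ},$$
where $Z$ is a random variable with values in $[0,\lambda_1]$ whose law does not depend on $y$. By analyticity this holds on $\mathbb R$.

For odd $j$ and $z>0$, it follows that $H_j(-z)=m_j+z+R(z)$, where $R$ has nonnegative Taylor coefficients. This gives the signs. With $p=(j+1)/z$ we also obtain
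$$R'\le(p+\lambda_1)R,\qquad R''\le(p+\lambda_1)^2R.$$

If $\lambda_1z\ge j/4$, then $p\le8\lambda_1$. If $\lambda_1z<j/4$, then the estimate $(j/4)^je^{j/4}/j!\le(e^{5/4}/4)^j\le1$ gives $pR\le1$ and $p^2R\le8\lambda_1$. In that case
$$1+R'\le2+\lambda_1R,\qquad R''\le16\lambda_1+2\lambda_1^2R.$$
Since $\lambda_1m_j\ge1$, the claimed bounds follow in both cases. □

If all $\lambda_i\ge L/2$ and $m_d\le2$, then $\mathbb Ee^{LY_d/4}\le e^{Lm_d/2}\le e^L$. Hence
$$\mathbb P(Y_d>y)\le e^{-L(y-4)/4}.\tag{8}$$

### 3.3 Two constructions

**Lemma 3** (prescribed exponents). Let $Q\subset(0,\infty)$ be finite or countable, with $\Sigma_Q(L)>0$. Some eligible kernel with finitely many exponents from $Q$ satisfies (7) with $\Gamma=\mathcal O(1+1/\Sigma_Q(L))$.

*Proof.* *Choice of rates.* Choose finitely many $q\ge L$ in $Q$ such that the numbers $1/(q-1)$ have sum between $\frac12\min\{1,\Sigma_Q(L)\}$ and $2$. List these numbers in increasing order and split them into blocks. A new block is opened whenever the next number exceeds twice the sum of the current block.

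The block sums more than double, so the last block carries at least half of the total. Keep this block, and drop its last element if its size is even. We obtain rates $\lambda_i=q_i-1\ge L/2$, $1\le i\le d$, with $d$ odd and
$$m_{j+1}\le3m_j,\qquad \tfrac1{12}\min\{1,\Sigma_Q(L)\}\le m_d\le2.$$

*The mixture.* Put $\beta_d=m_d^{-2}$ and $\beta_j=m_j^{-2}-m_{j+2}^{-2}$ for odd $j<d$. Let $H=\sum_{j\text{ odd}}\beta_jH_j$. The weights telescope, so $\sum_{m_j\ge z}\beta_j\le z^{-2}$ for $z>0$, and
$$H(y)\ge(m_j-y)/m_j^2\qquad(y\ge0,\ j\text{ odd}).\tag{9}$$

Minkowski's inequality gives $\mathbb EY_j^6\le720\,m_j^6$, so $\mathbb P(Y_j>y)\le(3m_j/y)^6$. Also $Y_j\le Y_d$. Therefore, for $y>0$,
$$|H'(y)|\le\mathbb P(Y_d>y)^{1/2}\sum_{j\text{ odd}}\beta_j\min\Big\{1,\frac{27m_j^3}{y^3}\Big\}\le\frac{27}{y^2}\,\mathbb P(Y_d>y)^{1/2}.\tag{10}$$
Here the sum was bounded by $\int_0^{y/3}81z^2y^{-3}\cdot z^{-2}\,dz$.

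We claim that $|H'|\le C(H^2+m_d^{-2})$ on $\mathbb R$, with $C$ absolute.

- For $y\le0$, use Lemma 2 and $H(y)\ge H(0)\ge\lambda_1$.
- For $y\ge m_d/2$, use (10).
- For $0<y<m_d/2$, let $j$ be the least odd index with $m_j\ge2y$. By (9), $H(y)\ge1/(2m_j)$. If $j=1$, then $|H'|\le m_1^{-2}\le4H^2$. Otherwise $m_j<18y$, and (10) gives $|H'|\le27\cdot36^2H^2$.

Now take $G=m_dH$. Then $|G'|\le C(1+G^2)/m_d$ and $G(0)\ge1$. By (8) and (10), $G(12)\le4.5/n$. Lemma 1 applies. □

**Lemma 4** (prescribed number of terms). For every $\ell\ge1$, some strongly eligible kernel with at most $\ell$ terms satisfies (7) with $\Gamma=\mathcal O(1+L/\ell)$.

*Proof.* If $\ell<53$, apply Lemma 1 to $G(y)=e^{-Ly}$. Otherwise let $d$ be the largest odd integer not exceeding $\min\{L,\ell/53\}$. Put
$$h=L/d,\qquad \lambda_i=(2d+1-i)h,\qquad U(y)=\sum_{j=1}^{26d}e^{-jhy},\qquad V=U^2H_d.$$
Then $\lambda_1=2L$ and $1/(2h)\le m_d\le1/h\le1$. The rates in $V$ are multiples of $h$ between $(d+3)h$ and $54dh$, so $V$ has at most $\ell$ terms. It is positive, decreasing and convex, because its factors are.

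*Convexity of $1/V$.* We must show that $(\log V)''\le((\log V)')^2$. Let $J$ take the values $j=1,\dots,26d$ with probabilities proportional to $e^{-jhy}$. Then $(\log U)'=-h\,\mathbb EJ$ and $(\log U)''=h^2\operatorname{Var}J$. For $0\le i<26d$,
$$\mathbb E(J-i\mid J>i)=\mathbb E(J\mid J\le26d-i)\le\mathbb EJ.$$
Hence $\mathbb EJ^2\le2\sum_{i\ge0}\mathbb E(J-i)_+\le2(\mathbb EJ)^2$, that is, $\operatorname{Var}J\le(\mathbb EJ)^2$.

For $y\ge0$ we have $(\log H_d)''\le0$, since convolutions and tail integrals preserve log-concavity. For $y<0$ we have $h\,\mathbb EJ\ge13L$, and Lemma 2 gives $(\log H_d)''\le324L^2\le2(h\,\mathbb EJ)^2$. In both cases
$$(\log V)''\le4(h\,\mathbb EJ)^2\le((\log V)')^2.$$

*Normalization.* Put $y_1=m_d/2$ and $G(y)=V(y_1+y)/V(y_1)$. At $y_1$ we have $H_d\ge m_d/2$, $|H_d'|\le1$ and $\mathbb EJ\le(1-e^{-1/4})^{-1}<5$. Thus $|G'(0)|\le14h$. Convexity of $G$ gives $|G'|\le14h$ for $y\ge0$, and convexity of $1/G$ gives $|G'|\le14hG^2$ for $y\le0$.

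Finally, (8) gives $H_d(8)\le4/(Ln)$, while $H_d(y_1)\ge1/(4L)$. So $G(12)\le16/n$, and Lemma 1 applies with $\Gamma=14h$. □

## 4 Step Size Estimation

Let $\varphi$ be eligible. Let $\varrho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\varphi'$, and put $D(\sigma)=\varphi''(\varrho(\sigma))$. The function $D$ is increasing, and $D(\sigma)\ge\int_{\varrho(\sigma)}^1\varphi''=2\sigma$. The **default step** $\widetilde\alpha$ and the larger step $\overline\alpha$ of [2] satisfy
$$\widetilde\alpha:=\frac1{D(2\sigma)}\ \le\ \overline\alpha:=\frac{\varrho(\sigma)-\varrho(2\sigma)}{2\sigma}=\frac1\sigma\int_\sigma^{2\sigma}\frac{dz}{D(z)}\ \le\ \frac1{D(\sigma)}\ \le\ \frac1{2\sigma}.\tag{11}$$

**Remark 1.** With these steps, multiplying $\varphi$ and $\tau$ by the same number does not change the iterates. Thus (1) covers $\varphi_\ell$ after rescaling $\tau$. We use $\widetilde\alpha$ itself, not the closed form (34) of [5]. That form rests on estimate (26) of [5], which fails for $\ell\ge2$ and large $z$, since for $\varphi_\ell$ one has $\varrho(z)\sim(2z)^{-1/u^\ell}$.

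**Lemma 5** ([2]). Every step $0<\alpha\le\overline\alpha$ is strictly feasible. The default step decreases $\Phi$ by at least $\widetilde\alpha\sigma^2$.

*Proof.* We have $v_i\ge\varrho(\sigma)$ and $\|d_t\|^2+\|d_s\|^2=4\sigma^2$. So all entries of $v+\alpha d_t$ and $v+\alpha d_s$ are at least $\varrho(2\sigma)$. Convexity of $y\mapsto\varphi(e^y)$ and Taylor's formula give
$$\Phi(v_{\rm new})\le\tfrac12\big(\Phi(v+\alpha d_t)+\Phi(v+\alpha d_s)\big)\le\Phi(v)-2\alpha\sigma^2+\alpha^2\sigma^2D(2\sigma).\qquad\square$$

### 4.1 A density attached to the kernel

The rest of this section bounds $D(\sigma)$ from below. Let $\sigma$ exceed a large absolute constant, and set
$$x_0=\varrho(\sigma)=e^{-y_0},\qquad N=g(x_0)=2\sigma+x_0,\qquad \kappa=\frac{N}{N+x_0|g'(x_0)|}.$$
By (4), $x_0|g'(x_0)|>N-2\ge N/2$. Together with (5), this gives
$$\kappa\le\tfrac23,\qquad y_0\le\log(4N),\qquad D(\sigma)\ge|g'(x_0)|=Ne^{y_0}\frac{1-\kappa}{\kappa}.\tag{12}$$

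Define $f(y)=\kappa x^2g''(x)/N$, where $x=x_0e^y$. Then $f\in\mathcal E_Q$ and $f>0$ on $\mathbb R$. Integration by parts shows that $f$ is a probability density on $[0,\infty)$. It also shows that a random variable $Y$ with this density satisfies
$$\mathbb E(1-e^{-Y})=\frac\kappa N\,g(x_0)=\kappa,\qquad \mathbb E(1-e^{y_0-Y})_+=\frac\kappa N\,g(1)=\frac\kappa N.\tag{13}$$
In particular,
$$\mathbb P(Y>y_0+\delta)\le\frac{2\kappa}{N\delta}\qquad(0<\delta\le1).\tag{14}$$

A long step therefore requires a density with a large mean and a very small tail. We limit this with the Blaschke product $B(z)=\prod_{q\in Q}\frac{q-z}{q+z}$. This is a classical tool for Müntz polynomials [9]; see [3] for related Remez-type inequalities.

**Lemma 6.** Let $f\in\mathcal E_Q$ be nonnegative on $[0,\infty)$, with $\int_0^\infty f\le1$. Let $S>0$ and $\eta=\int_S^\infty f$. For $z>0$ with $z\notin Q$,
$$\int_0^\infty e^{z\min\{y,S\}}f(y)\,dy\le\frac{1+2\eta e^{zS}}{|B(z)|}.$$

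*Proof.* Write $f=\sum f_qe^{-qy}$ and $R_S(z)=\sum f_qe^{-qS}/(q-z)$. Then
$$\int_0^Se^{zy}f(y)\,dy=R_0(z)-e^{zS}R_S(z).$$
On the imaginary axis, $R_S(z)=\int_0^\infty e^{zy}f(S+y)\,dy$. So $|R_S|\le\eta$ there, while $|B|=1$. The product $BR_S$ is holomorphic on the closed right half-plane and vanishes at infinity. The maximum principle gives $|BR_S|\le\eta$ on this half-plane, and likewise $|BR_0|\le1$. The integral over $[S,\infty)$ adds $\eta e^{zS}\le\eta e^{zS}/|B(z)|$. □

### 4.2 Arbitrary exponents

**Lemma 7.** There are absolute constants $c_0,\sigma_0>0$ such that every eligible kernel with exponents in $Q$ satisfies $D(\sigma)\ge c_0\,\sigma/P_Q(\log\sigma)$ for $\sigma\ge\sigma_0$.

*Proof.* Put $S=y_0+1$ and $\Lambda=(\log N)/(2S)$. By (12), $\Lambda\ge1/4$. By (13), $\kappa\le\mathbb E\min\{Y,S\}$. For $z\in[\Lambda/2,\Lambda]\setminus Q$, Jensen's inequality, Lemma 6 and (14) give
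$$z\kappa\le\frac{4\kappa}{\sqrt N}+\log\frac1{|B(z)|}.$$
For large $N$ it follows that $\Lambda\kappa/4\le\log(1/|B(z)|)$.

Average this over $z\in[\Lambda/2,\Lambda]$. The exponent $q$ contributes $I(q/\Lambda)$, where
$$I(p)=2\int_{1/2}^1\log\Big|\frac{p+z}{p-z}\Big|\,dz.$$
The function $I$ is continuous, is $\mathcal O(p)$ at $0$, and is $\mathcal O(1/p)$ at infinity. Hence $I(p)\le Cp/(1+p^2)$, and
$$\kappa\le4CP_Q(\Lambda)\le16CS^2P_Q(\log N)\le16CS^2P_Q(\log\sigma).$$
Insert this into (12), and note that $e^{y_0}/(y_0+1)^2$ is bounded away from zero. □

### 4.3 A fixed number of terms

The next lemma uses two classical ideas. One is the description of extreme nonnegative elements of a Chebyshev system [7]. The other is Chebyshev's extremal characterization of the largest zero of an orthogonal polynomial [12].

**Lemma 8.** Fix $k\ge1$. Let $|Q|\le2k$, and let $f\in\mathcal E_Q$ be nonnegative on $\mathbb R$, with $\int_0^\infty f\le1$ and $\int_T^\infty f\le e^{-T}$. Then, uniformly in $Q$ and $f$ as $T\to\infty$,
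$$\int_0^\infty\min\{y,T\}f(y)\,dy\le\xi_k\int_0^\infty f(y)\,dy+o(1).$$

*Proof.* *Reduction to $2k-1$ terms.* Let $|Q|=2k$. The elements of $\mathcal E_Q$ that are nonnegative on $\mathbb R$ form a closed pointed cone. A nonzero element $f_0$ of this cone has at most $2k-1$ real zeros, counted with multiplicity. All multiplicities are even, so there are at most $2k-2$. Hence some $f_1\in\mathcal E_Q$, not proportional to $f_0$, vanishes at these zeros to at least the same orders.

If the coefficients of the smallest and the largest exponent in $f_0$ are both nonzero, then $f_1/f_0$ is bounded on $\mathbb R$, and $f_0$ is not extreme. So every extreme element omits one of these two exponents. Consequently $f$ is a sum of two nonnegative functions with at most $2k-1$ terms each. It suffices to treat these separately.

*Passage to a limit.* Suppose the claim fails by a fixed amount along a sequence $f_i$ with $T_i\to\infty$ and at most $2k-1$ exponents. We may assume that the number of exponents is constant and that each exponent converges in $[0,\infty]$. Let $\nu_i$ be the image of the measure $f_i(y)\,dy$ on $[0,\infty)$ under $y\mapsto\min\{y,T_i\}$.

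By Lemma 6, $\int e^{zy}d\nu_i$ stays bounded for every $z\in(0,1)$ that is not a limit of exponents. Along a subsequence, $\nu_i$ therefore converges weakly to a measure $\nu$, and the masses and first moments converge. The transform $\widehat\nu(z)=\int e^{zy}d\nu$ is holomorphic for $\operatorname{Re}z<1$. The measures $f_i\,dy$ also converge weakly to $\nu$.

Multiply the transform of $f_i$ by $A_i(z)=\prod_q\frac{q-z}{1+q}$. The result is a polynomial of bounded degree. It converges pointwise on the imaginary axis, and hence coefficientwise. The $A_i$ converge to a nonzero polynomial with only real zeros. Thus $\widehat\nu$ is rational, with poles $p_1,\dots,p_d\in[1,\infty)$ listed with multiplicity, where $d\le2k-1$. It is bounded at infinity, because it is bounded on the imaginary axis.

*Moving the poles to $1$.* For $p\ge1$, the function
$$\frac{1-z/p}{1-z}=\frac1p+\Big(1-\frac1p\Big)\frac1{1-z}$$
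is the transform of a probability measure on $[0,\infty)$. Convolve $\nu$ with these measures for $p=p_1,\dots,p_d$. This preserves the mass and does not decrease the first moment.

The new transform is a polynomial of degree at most $d$ in $1/(1-z)$. So the new measure is an atom at $0$ plus $e^{-y}R(y)\,dy$, where $R$ is a polynomial of degree at most $2k-2$ that is nonnegative on $[0,\infty)$. The $k$-point Gauss–Laguerre rule has positive weights and is exact for $R$ and $yR$. Hence $\int yRe^{-y}dy\le\xi_k\int Re^{-y}dy$. This gives $\int y\,d\nu\le\xi_k\int d\nu$, a contradiction. □

**Lemma 9.** (a) Fix $k$. Uniformly over eligible kernels with at most $2k$ terms,
$$D(\sigma)\ge(2e/\xi_k-o(1))\,\sigma\log\sigma\qquad(\sigma\to\infty).$$

(b) If all $w_q\ge0$, then $D(\sigma)\ge2e\,\sigma\log\sigma$ for $\sigma\ge1$, whatever the number of terms.

*Proof.* (a) If $y_0\ge2\log\log N$, then (12) gives $D(\sigma)\ge\frac12N\log^2N$, which is enough. Otherwise put
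$$\delta=1/\log N,\qquad S=y_0+\delta,\qquad T=\log(N\delta/2).$$
By (14), $\mathbb P(Y>S)\le\kappa e^{-T}$. Apply Lemma 8 to the density of $TY/S$. With (13) we get
$$(1-e^{-T})\kappa\le\mathbb E\min\{Y,S\}\le(\xi_k+o(1))\,S/\log N.$$
In particular $\kappa=o(1)$. Now (12) gives $D(\sigma)\ge(1-o(1))\,\xi_k^{-1}(e^S/S)\,N\log N$, and $e^S/S\ge e$.

(b) The function $y\mapsto\log g(x_0e^y)$ is convex and falls by $\log N$ on $[0,y_0]$. Hence $x_0|g'(x_0)|/N\ge(\log N)/y_0$. It follows that $D(\sigma)\ge(e^{y_0}/y_0)N\log N\ge eN\log N$. □

## 5 Complexity Analysis of the Algorithm

### 5.1 The optimal order

**Lemma 10.** Let $\varphi$ be eligible. On every instance the following hold.

(a) With default steps, $\Phi=\mathcal O(n)$ throughout the run. If (7) holds, then $K=\mathcal O(\Gamma\sqrt n\log(n/\epsilon))$.

(b) With any steps $0<\alpha\le\overline\alpha$, we have $K\ge\frac14D(\sqrt{an/2})\log(n/\epsilon)$.

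*Proof.* By (6), every step is taken at a point with $\sigma\ge\sqrt{an/2}$. Also by (6), $\Phi\le\tau$ implies $\|v\|^2\le(1+\sqrt{2a})^2n$.

(a) Since $\varphi'(x)\le x$, an update of $\mu$ increases $\Phi$ by at most $\theta\|v\|^2/(2-2\theta)=\mathcal O(n)$. Steps decrease $\Phi$, which proves the first claim. As $g(\varrho(2\sigma))\le4\sigma+1$, (7) gives $D(2\sigma)=\mathcal O(\Gamma\sigma^2/\sqrt n)$. By Lemma 5, each step then decreases $\Phi$ by $\Omega(\sqrt n/\Gamma)$. There are $\mathcal O(\log(n/\epsilon))$ updates.

(b) The duality gap $\langle t,s\rangle=\mu\|v\|^2$ starts at $n$ and ends below $(1+\sqrt{2a})^2\epsilon$. By (3) and $g>0$, a step multiplies it by
$$1-\alpha\frac{\langle v,\nabla\Phi(v)\rangle}{\|v\|^2}\ \ge\ 1-\alpha\min\Big\{1,\frac{2\sigma}{\|v\|}\Big\}.\tag{15}$$
By (11), $\alpha\le1/D(\sqrt{an/2})\le\frac12$. Hence
$$\frac{2K}{D(\sqrt{an/2})}\ge\log\frac n\epsilon-2\log(1+\sqrt{2a})\ge\frac12\log\frac n\epsilon.\qquad\square$$

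We say that a class of eligible kernels has **optimal factor** $\Gamma$ if both of the following hold.

- For each large $n$, some kernel in the class gives $K=\mathcal O(\Gamma\sqrt n\log(n/\epsilon))$ with default steps, for every instance of dimension $n$ and every $\epsilon$.
- Every kernel in the class gives $K=\Omega(\Gamma\sqrt n\log(n/\epsilon))$, on every instance and for all steps $0<\alpha\le\overline\alpha$.

**Theorem 1.** Under the standing assumptions, and uniformly in $\ell\ge1$, the eligible kernels with at most $\ell$ terms have optimal factor $1+(\log n)/\ell$. The same is true of the strongly eligible ones. Those with nonnegative coefficients have optimal factor $\log n$.

**Theorem 2.** Under the standing assumptions, let $Q\subset(0,\infty)$ be finite or countable, and read $1/\infty$ as $0$.

(a) For every eligible kernel with exponents in $Q$, every instance and all steps $0<\alpha\le\overline\alpha$,
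$$K=\Omega\Big(\Big(1+\frac1{P_Q(\log n)}\Big)\sqrt n\log\frac n\epsilon\Big).$$

(b) If $\Sigma_Q(\log n)>0$, then some eligible kernel with exponents in $Q$ gives, with default steps and on every instance of dimension $n$,
$$K=\mathcal O\Big(\Big(1+\frac1{\Sigma_Q(\log n)}\Big)\sqrt n\log\frac n\epsilon\Big).$$

The constants do not depend on $Q$.

*Proof of Theorems 1 and 2.* For $\sigma=\sqrt{an/2}$ we have $\log\sigma\ge L/3$, so $P_Q(\log\sigma)\le9P_Q(L)$. Theorem 2(a) now follows from Lemma 10(b), Lemma 7 and $D(\sigma)\ge2\sigma$. Theorem 2(b) follows from Lemmas 3 and 10(a).

If $|Q|\le\ell$, then $P_Q(L)\le\ell/(2L)$. This gives the lower bound for $\ell$ terms, and Lemmas 4 and 10(a) give the upper bound. For nonnegative coefficients, the lower bound follows from Lemmas 9(b) and 10(b). The upper bound is the case $\ell=1$. □

### 5.2 The leading constant

**Theorem 3.** Fix $\ell$, $a$, $\theta$ and $\epsilon$, and let $n\to\infty$. Use default steps, and put
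$$K^*_\ell=\frac{e\sqrt{1+2a}}{\xi_{\lceil\ell/2\rceil}}\ \sqrt n\,\log n\,\log\frac n\epsilon.$$

(a) Every eligible kernel with at most $\ell$ terms gives $K\ge(1-o(1))K_\ell^*$. Every eligible kernel with nonnegative coefficients gives $K\ge(1-o(1))K_1^*$, whatever its number of terms.

(b) Some eligible kernel with at most $\ell$ terms, depending on $n$, gives $K\le(1+o(1))K^*_\ell/\sqrt{1-\theta}$.

All estimates are uniform over instances, and those in (a) are also uniform over kernels.

*Proof.* Put $k=\lceil\ell/2\rceil$ and $W=\sum_i(1-v_i^2)_+$. For a step of size $\alpha$, define $F$ by
$$F(x^2)=x^2-\alpha x\varphi'(x)=(1-\alpha)x^2+\alpha xg(x).$$
For $x\ge\varrho(\sigma)$, (11) gives $\alpha|\varphi'(x)|\le|x-1|$. So $F(x^2)$ lies between $x^2$ and $1$. By (3),
$$W_{\rm new}\le W-\alpha\sum_{v_i<1}v_i|\varphi'(v_i)|+2\alpha^2\sigma^2.\tag{16}$$
Initially $W=0$, updates of $\mu$ do not increase $W$, and $2\alpha^2\sigma^2\le\frac12$. Hence $W\le K/2$ throughout.

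We have $\varphi(x)\le(x^2-1)/2$ for $x\ge1$, and $\varphi(x)\le(1-x)|\varphi'(x)|$ for $x<1$. The Cauchy–Schwarz inequality then gives
$$\Phi(v)\le\tfrac12(\|v\|^2-n+W)+2\sigma\sqrt W.$$
Since $\Phi>an$ at every step, we conclude that
$$\text{if }K\le n^{3/5},\text{ then }\|v\|^2\ge(1+2a-o(1))\,n\text{ at every step with }\sigma\le n^{2/3}.\tag{17}$$

**(a)** We may assume $K\le n^{3/5}$. At a step with $\sigma>n^{2/3}$, (11) and (15) show that the relative decrease of the gap is at most $n^{-2/3}$. At any other step, (15), (17), Lemma 9(a) and $\sigma\ge\sqrt{an/2}$ bound it by
$$\frac{2\sigma}{D(2\sigma)\|v\|}\le\frac{\xi_k+o(1)}{e\sqrt{1+2a}\,\sqrt n\log n}.$$
The logarithm of the gap must fall by at least $\log(n/\epsilon)-\mathcal O(1)$, and the first claim follows. For nonnegative coefficients use Lemma 9(b) instead.

**(b)** *The kernel.* Fix a small $\omega>0$. Constants below may depend on $\omega$, $k$ and $\epsilon$. Let $\Pi(y)=\mathcal L_k(y)/(y-\xi_k)$, and let $H$ be the decaying exponential sum with
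$$H''(y)=e^{-y}\,\Pi\Big(\frac{1-e^{-\omega y}}{\omega}\Big)^2.$$
It has at most $2k-1\le\ell$ terms, and its smallest rate is $1$. Put $\xi'=H(0)/|H'(0)|$. As $\omega\to0$, dominated convergence and the orthogonality of $\mathcal L_k$ to $\Pi$ give
$$\xi'\to\frac{\int_0^\infty y\,\Pi^2e^{-y}dy}{\int_0^\infty\Pi^2e^{-y}dy}=\xi_k.$$
The ratio $|H'|/H$ is continuous and positive, with finite positive limits at $\pm\infty$. So it lies in an interval $[c_1,C_1]$ with $c_1>0$.

Set $\chi=(1+\omega)\sqrt{(1+2a)/(1-\theta)}$, $N=2\chi\sqrt n+1$ and $\Lambda=\log N$. Define $S$ by $H(S)=H(0)/N$, so that $S=\Lambda+\mathcal O(1)$. Let
$$g(x)=H(S+\Lambda\log x)/H(S).$$
Then $g''>0$ and
$$c_1\Lambda\le x|g'|/g\le C_1\Lambda.\tag{18}$$
For large $n$ the function $xg$ decreases, so the kernel is eligible.

The point $x_1=e^{-S/\Lambda}=e^{-1}+o(1)$ satisfies $g(x_1)=N$. If $2\sigma\le\chi\sqrt n$, then $\varrho(2\sigma)\ge x_1$, and hence
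$$1/\widetilde\alpha\le\varphi''(x_1)=(1+o(1))\,\frac{e\chi}{\xi'}\sqrt n\log n.\tag{19}$$

*Rough bounds.* For $x\le1$, (18) gives
$$x^{1-c_1\Lambda}\le xg(x)\le1+C_1\Lambda\int_x^1g\le1+C_1\Lambda\big(\varphi(x)+\tfrac12\big).$$
Since $\Phi=\mathcal O(n)$, all $v_i$ stay above a positive constant, and $\sigma\le n^2$. Then $\varrho(2\sigma)$ also stays above a positive constant. By (18), at every step,
$$\widetilde\alpha\sigma=\Theta(1/\log n).\tag{20}$$
Lemma 5 now gives $K=\mathcal O(\sqrt n\log^2n)$, so (17) applies.

*A scalar comparison.* Let $\zeta$ start at $1$. Divide it by $1-\theta$ at each update of $\mu$, and replace it by $F(\zeta)$ at each step. Then $\zeta\ge1$ and $(1-\alpha)\zeta\le F(\zeta)\le\zeta$. Because $xg$ decreases, for $x\ge\varrho(\sigma)$ we have
$$0\le1-\alpha\varphi''(x)\le F'(x^2)\le1-\alpha.$$
By (3), the quantity $\|v^2-\zeta\mathbf e\|_1/\zeta$ therefore grows by at most $\frac12$ per step. Updates leave it unchanged. Thus $\|v\|^2=(1+o(1))n\zeta$ throughout the run.

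By (18), $g(x)\le x^{-c_1\Lambda}$ for $x\ge1$. Hence $\varphi(x)\ge(x^2-1)/2-o(1)$ uniformly for $x>0$. Just before each update we thus have $\|v\|^2\le(1+2a+o(1))n$. Steps do not increase $\zeta$, so at all times
$$\|v\|^2\le(1+2a+o(1))\,n/(1-\theta).\tag{21}$$

*Counting.* Put $\pi=\sum_{v_i<1}|\varphi'(v_i)|$, so that $2\sigma\le\|v\|+\pi$. Call a step *bad* if $\pi>\sqrt{n/\log n}$, and *good* otherwise.

At a bad step, $\pi/\sigma=\Omega((\log n)^{-1/2})$. By (20), the subtracted term in (16) is then $\Omega((\log n)^{-3/2})$. The last term in (16) is $\mathcal O((\log n)^{-2})$ at every step. Since $W\ge0$, there are $\mathcal O(K/\sqrt{\log n})$ bad steps.

At a good step, (21) gives $2\sigma\le\chi\sqrt n$, so (19) holds. By (17), $\zeta\ge1+a$, and so $g(\sqrt\zeta)=o(1)$. The step therefore multiplies $\mu\zeta$ by $1-(1-o(1))\widetilde\alpha$. The product $\mu\zeta$ starts at $1$, never increases, and is always at least $(1-\theta)\epsilon/n$. Consequently
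$$K\le(1+o(1))\,\frac{e\chi}{\xi'}\sqrt n\log n\log\frac n\epsilon.$$
Letting $\omega\to0$ sufficiently slowly as $n\to\infty$ completes the proof. □

**Remark 2.** Take $\theta=0.01$, one of the two values tested in [5]. The bounds of Theorem 3 then differ by about $0.5\%$. For fixed $\epsilon$ and large $n$, a suitable three-term kernel needs at least $3.39$ times fewer default steps than any eligible power-sum kernel with nonnegative coefficients. This holds on every instance.

## 6 Theoretical Comparison of Exponent Families

**Corollary 1.** Under the standing assumptions, consider eligible kernels with real coefficients.

(a) Let $0<q_1<q_2<\cdots$ tend to infinity. Kernels with exponents in $\{q_j\}$, chosen for each $n$, can achieve $K=\mathcal O(\sqrt n\log(n/\epsilon))$ with default steps if and only if $\sum1/q_j=\infty$.

(b) For fixed $\gamma>1$, the exponents $\{j^\gamma:j\ge1\}$ have optimal factor $(\log n)^{1-1/\gamma}$, with constants depending on $\gamma$.

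(c) For fixed $u>1$, the exponents $\{u^j:j\ge1\}$ have optimal factor $\log n$, with constants depending on $u$.

(d) If $u>1$ may be chosen freely, the exponents $u,\dots,u^\ell$ have optimal factor $1+\log n\cdot\min\{1,(\log\log n)/\ell\}$, uniformly in $\ell$.

*Proof.* We apply Theorem 2.

(a) If the series diverges, then $\Sigma_Q(L)=\infty$ for every $n$. If it converges, then $P_Q(L)\to0$ by dominated convergence.

(b) We have $\Sigma_Q(L)=\Theta(L^{1/\gamma-1})$ and $P_Q(L)\le\Sigma_Q(L)+L^{1/\gamma-1}$.

(c) For large $n$ we have $\Sigma_Q(L)\ge1/(uL)$. Moreover,
$$LP_Q(L)\le\sum_j\min\{u^j/L,\ L/u^j\}\le\frac{2u}{u-1}\le2+\frac2{\log u}.\tag{22}$$

(d) If $u^\ell\le\sqrt L$, then $LP_Q(L)\le\ell/\sqrt L\le\ell/\log L$. Otherwise (22) gives $LP_Q(L)\le2+4\ell/\log L$. This proves the lower bound.

For the upper bound, if $\ell<2\log L$, take $u^\ell=L$. If $\ell\ge2\log L$, take $u^\ell=L^2$. Then at least $\lfloor\ell/(2\log L)\rfloor$ exponents lie in $[L,eL]$, so $\Sigma_Q(L)=\Omega(\ell/(L\log L))$. □

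**Table 1.** Optimal default-step iteration count, divided by $\sqrt n\log(n/\epsilon)$.

| Exponents | Coefficients | Optimal factor |
|---|---|---|
| one, as in [10] | $1$ | $\log n$ |
| any number, freely chosen | nonnegative | $\log n$ |
| $u^j$, $u>1$ fixed | real | $\log n$ |
| $j^\gamma$, $\gamma>1$ fixed | real | $(\log n)^{1-1/\gamma}$ |
| $u,\dots,u^\ell$, best $u$ | real | $1+\log n\cdot\min\{1,(\log\log n)/\ell\}$ |
| $\ell$, freely chosen | real | $1+(\log n)/\ell$ |
| $q_j\uparrow\infty$ with $\sum1/q_j=\infty$ | real | $1$ |

## 7 Conclusion

For the large-update method with the default step, additional powers improve the order of the iteration count only if some coefficients are negative. With free exponents, a number of terms of order $\log n$ is necessary and sufficient to reach the small-update bound. With the geometric pattern of [5], the corresponding order is $\log n\log\log n$. For a fixed sequence of exponents increasing to infinity, Müntz's condition decides whether this bound can be reached.

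**Limitations.** The lower bounds cover steps up to $\overline\alpha$, and those of Theorem 3 cover the default step only. The kernels depend on $n$, and the constants in Lemmas 1–4 are large. The two bounds of Theorem 2 need not match for every set $Q$. We have run no numerical tests, and evaluating signed sums in floating-point arithmetic will require care because of cancellation.

**Future directions.** It remains to find the optimal factor for an arbitrary finite set of exponents, particularly when many of them lie below $\log n$. It also remains to remove the factor $\sqrt{1-\theta}$ from Theorem 3.
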